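# Location-Scale Regression under Stute's Condition without Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression model $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$ and of unknown law, is studied when $Y$ is right censored. Estimators built on Kaplan-Meier weights rest on two conditions: $Y$ is independent of the censoring time, and the probability of escaping censoring depends on $(X,Y)$ only through $Y$. We drop the first one. Suppose that this probability is positive and continuous, that $\varepsilon$ has a positive continuous density on an interval, and that $(m(X),\sigma(X))$ is not discrete. We prove that the law of $(X,Y)$ is identified, unless $\varepsilon$ is of normal or gamma type and $(m(X),\sigma(X))$ lies on a curve from an explicit family. In these two cases identification fails for some censoring mechanism. For parametric $m$ and $\sigma$, under design and smoothness conditions that include an analytic error density, we construct a $\sqrt n$-consistent, asymptotically normal estimator. It uses the covariates and the uncensored responses in a bounded window. It is efficient for these data if censoring is possible throughout the window.

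**Key words:** dependent censoring, heteroscedasticity, identification, nonlinear regression, semiparametric efficiency, synthetic data.

**MSC 2020:** 62N02, 62J02, 62G20, 62E10

**Résumé**

Nous étudions une régression de position-échelle censurée, à erreur indépendante de loi inconnue, en supposant que la probabilité de non-censure ne dépend que de la réponse. Sous des hypothèses de continuité et de positivité, et si le couple position-échelle n'est pas discret, le modèle est identifié hors de deux cas explicites, normal et gamma. Dans le cas paramétrique, et sous des conditions de régularité supplémentaires, nous construisons un estimateur asymptotiquement normal.

## 1 Introduction

In censored regression one wants to learn how a response $Y$ depends on a covariate $X\in\mathbb R^d$ from independent copies of $(X,\delta,T)$, where
$$T=Y\wedge C,\qquad \delta=\mathbf 1_{\{Y\le C\}}.$$
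Delecroix, Lopez and Patilea (2006) showed that the synthetic data of Koul, Susarla and Van Ryzin (1981) and of Leurgans (1987) can be used in nonlinear, heteroscedastic models. Like Stute (1993, 1999), they start from two identifiability conditions:

- I1. $Y$ and $C$ are independent;
- I2. $\mathbb P(\delta=1\mid X,Y)=p(Y)$ for some function $p$.

These conditions do different jobs. Under I2 alone, with $p>0$, the synthetic response $\delta T/p(T)$ has the same conditional mean as $Y$. Condition I1 serves only to find $p$, by equating it with the survival function of $C$. It is doubtful whenever withdrawal is related to prognosis, and it cannot be checked from $(\delta,T)$ (Tsiatis, 1975). We ask whether a heteroscedastic regression can reveal $p$ by itself.

Two groups of results bear on this question. The first models the dependence between $Y$ and $C$. Heckman and Honoré (1989) use large variation of the covariates, and Czado and Van Keilegom (2023) use parametric copulas and margins. Tedesco (2026) uses an Archimedean copula and a covariate that affects only $C$.

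The second group concerns missing or selected responses, where I2 is a familiar assumption. Tang, Little and Raghunathan (2003) and Zhao and Ma (2022) leave $p$ unspecified but take the conditional density of $Y$ to be parametric. Kouridakis et al. (2026) treat unknown truncation with Gaussian noise. D'Haultfœuille (2010) identifies $p$ under a completeness condition on the unknown conditional law, which fails in simple location-scale models (see section 6). Closest to our problem, Zhang et al. (2016) let both the selection function and the noise law be unknown. They obtain sufficient conditions for identification with smooth additive noise, that is, with constant $\sigma$. The idea of differentiating the identity between two equivalent models appears in their work.

We treat the location-scale model with $m$, $\sigma$, $p$ and the error law all unknown. Under continuity and positivity assumptions, and for non-discrete $(m(X),\sigma(X))$, Theorem 3 lists exactly the laws of $(X,Y)$ that some mechanism satisfying I2 can conceal. There are two families, with normal and gamma errors on special designs. No differentiability, moment, large support or completeness condition is needed. That normal laws can be confounded under logistic selection was observed by Miao, Ding and Geng (2016). The content of the theorem is that nothing outside the two families can be confounded.

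Theorem 6 shows that, in smooth parametric models with a nondegenerate design and an analytic error density, the $\sqrt n$ rate also survives the loss of I1. It requires no comparison between the tails of $Y$ and $C$. The price, relative to Delecroix, Lopez and Patilea (2006), is that the standardized error must be independent of $X$ and that, for estimation, $\sigma$ is parametrized too.

Section 2 describes the model and the estimator. Section 3 gives the differential identity on which the proofs are based. Identification and asymptotic normality are the subjects of sections 4 and 5. Section 6 contains examples and section 7 concludes. The longer proofs are in the appendix.

## 2 Model and estimator

Throughout, I2 holds and
$$Y=m(X)+\sigma(X)\varepsilon,\qquad \sigma>0,\tag{2.1}$$
where $\varepsilon$ is independent of $X$ and has a density $h$. Condition I2 is satisfied whenever $C$ and $X$ are independent given $Y$, whatever the joint law of $(Y,C)$.

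Put $B=\log h$. For an increasing affine map $g$ with slope $a$, let
$$F_g=B\circ g+\log a.$$
With $g_x(y)=(y-m(x))/\sigma(x)$, the conditional density of $Y$ is $\exp F_{g_x}$, and
$$\mathbb P(\delta=1,\ T\in dy\mid X=x)=p(y)\exp F_{g_x}(y)\,dy.\tag{2.2}$$
Identification will be studied under the following conditions.

**Assumption 1** *The density $h$ is positive and continuous on an open interval $I$, bounded or not, and vanishes elsewhere. The function $p$ is positive and continuous on $\mathbb R$.*

**Assumption 2** *The law of $(m(X),\sigma(X))$ is not carried by a countable set.*

For estimation, let $m=m(\theta_0,\cdot)$ and $\sigma=\sigma(\theta_0,\cdot)$ with $\theta_0\in\Theta\subset\mathbb R^k$. Write $g_{\theta,x}$ for the corresponding maps, often omitting $x$. Choose a compact interval $W$ and put $D=\delta\mathbf 1_{\{T\in W\}}$. Let $Z$ be a compact interval containing every $g_{\theta,x}(W)$. With $V=\log p$, the sub-density (2.2) on $W$ is
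$$q(y\mid x)=\sigma(\theta,x)^{-1}\exp\{V(y)+B(g_{\theta,x}(y))\}$$
at $\theta=\theta_0$. Put $\pi(x)=1-\int_Wq(y\mid x)\,dy$.

Fix a large constant $\Lambda$. Let $\mathcal K$ be the set of triples $(\theta,V,B)$ with $\theta\in\Theta$ and $\pi\ge1/\Lambda$ such that $V$ on $W$, $B$ on $Z$, their derivatives and the Lipschitz constants of these derivatives are bounded by $\Lambda$. Let
$$n_1=\lfloor n/\log n\rfloor,\qquad N=n-n_1,\qquad r_n=n_1^{-2/5}.$$

*First step.* Choose a smallest subset of $\mathcal K$ whose functions $q$ approximate all the others uniformly within $r_n$. Over this subset, minimize
$$\sum_{i\le n_1}\Big\{\int_Wq(y\mid X_i)^2dy-2D_i\,q(T_i\mid X_i)\Big\}.$$
Call the minimizer $(\bar\theta,\bar V,\bar B)$. A bar will indicate evaluation at this triple.

*Second step.* Let $\ell=\nabla_\theta\log q$. For functions $\varphi,\psi$ of $(x,y)$ define
$$S\varphi=D\varphi(X,T)-\frac{1-D}{\pi(X)}\int_W\varphi q,\qquad
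\langle\varphi,\psi\rangle=E\Big[\int_W\varphi\psi q+\frac{\int_W\varphi q\int_W\psi q}{\pi(X)}\Big],$$
the integrals being taken in $y$ at $x=X$. Let $\langle\cdot,\cdot\rangle_n$ be the same expression with $\bar q,\bar\pi$ and the empirical law of $X_i$, $i>n_1$.

Let $\mathcal N_n$ be the closed span of the functions $\alpha(y)+\beta(\bar g_x(y))$, where $\beta\in L^2(Z)$ and $\alpha$ is constant on each of $\lceil1/r_n\rceil$ equal cells of $W$. Let $\hat\varphi$ be the residual of $\bar\ell$ after componentwise projection on $\mathcal N_n$ for $\langle\cdot,\cdot\rangle_n$. The estimator is
$$\hat\theta=\bar\theta+\hat\Omega^{-1}\frac1N\sum_{i>n_1}(\bar S\hat\varphi)_i,\qquad \hat\Omega=\langle\hat\varphi,\hat\varphi^\top\rangle_n.\tag{2.3}$$
This is a split-sample one-step estimator in the manner of Schick (1986). Projecting under the empirical design is akin to the balancing of Hirshberg and Wager (2021). Only functions of one variable are estimated, whatever the dimension of $X$.

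## 3 A differential identity for equivalent models

Consider two models satisfying Assumption 1 with the same law of $(X,\delta,T)$, and mark the second by a tilde. Put $A=\log(p/\tilde p)$ and $I_g=g^{-1}(I)$. Call $g$ *admissible* if there is an increasing affine map $\tilde g$, with slope $\tilde a$, such that $\tilde g^{-1}(\tilde I)=I_g$ and
$$\tilde F_{\tilde g}=F_g+A\quad\text{on }I_g.\tag{3.1}$$
By (2.2), $g_X$ is almost surely admissible. The correspondence $g\leftrightarrow\tilde g$ is one-to-one, because no increasing affine map except the identity preserves a probability density.

Let $\mathcal G$ be a set of admissible maps. A nonzero pair $(\xi,\tilde\xi)$ of affine functions is *tangent to $\mathcal G$ at $g\in\mathcal G$* if, for some $g_j\in\mathcal G$ and $t_j\downarrow0$,
$$(g_j-g)/t_j\to a\xi,\qquad(\tilde g_j-\tilde g)/t_j\to\tilde a\tilde\xi.$$
Below, derivatives are taken in the sense of distributions, and "nonzero" means not identically zero.

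**Lemma 1** *Let $\mathcal G$ be an uncountable set of admissible maps, and suppose that $A$ is constant on none of the $I_g$. Then tangent pairs exist at all but countably many $g\in\mathcal G$. For each such pair, the functions $\xi$, $\tilde\xi$ and $\eta=\xi-\tilde\xi$ are nonzero, and*
$$\eta F_g'+\eta'=\tilde\xi A',\qquad\eta\tilde F_{\tilde g}'+\eta'=\xi A'\qquad\text{on }I_g.\tag{3.2}$$
*Moreover $\eta$ vanishes at every finite endpoint of $I_g$. In particular, $I$ is unbounded.*

The right-hand sides in (3.2) stay in a fixed space of dimension two while $g$ moves. This is very restrictive.

**Lemma 2** *Let $B$ be continuous on $I$ and let $M$ be a distribution on an open interval $J$. Suppose that for uncountably many $g$ there are nonzero affine functions $\eta_g,\chi_g$ with*
$$\eta_gF_g'+\eta_g'=\chi_gM\quad\text{on }J\cap I_g.\tag{3.3}$$

*i) If $J=\mathbb R$, then $B$ is real analytic outside a finite subset of $I$.*

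*ii) If $B$ is real analytic on $I=\mathbb R$ and these maps have infinitely many different slopes, then $B$ is a polynomial.*

## 4 Identification

We say that the law of $(X,Y)$ is identified if it is the same in all models that satisfy (2.1), I2 and Assumption 1 and yield the given law of $(X,\delta,T)$.

**Theorem 3** *Under Assumptions 1 and 2, the law of $(X,Y)$ is identified unless one of the following holds.*

*(N) The error is normal, and $E[\exp(c_1Y+c_2Y^2)\mid X]$ is a finite constant for some $(c_1,c_2)\ne(0,0)$.*

*(G) One of $\pm\varepsilon$ is a translated gamma variable, and $E[\exp(cY)\mid X]$ is a finite constant for some $c\ne0$.*

*Conversely, under (N) or (G) there is a censoring mechanism satisfying I2 and Assumption 1 for which the law of $(X,Y)$ is not identified.*

For standard normal errors, and for standard gamma errors of shape $\kappa$, the two conditions state respectively that
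$$\frac{c_1m+c_2m^2+c_1^2\sigma^2/2}{1-2c_2\sigma^2}-\frac12\log(1-2c_2\sigma^2)\qquad\text{and}\qquad cm-\kappa\log(1-c\sigma)$$
are constant along the design. Each value of $\sigma$ then allows at most two values of $m$. Hence there is no exception when $\sigma$ is constant or when $(m(X),\sigma(X))$ has a density in the plane. The two families are reminiscent of Ferguson's (1962) classification of exponential families with a location or a scale parameter.

**Corollary 4** *Under Assumptions 1 and 2, outside the cases (N) and (G), the law of the observations determines $p$ on the support of $Y$. It therefore determines the synthetic response $Y^*=\delta T/p(T)$, and $E[Y^*\mid X]=E[Y\mid X]$ if $E|Y|<\infty$. When $I=\mathbb R$, it suffices that (2.1) and these conditions hold given that $X$ falls in a known set of positive probability.*

Indeed, $p$ is the ratio of (2.2) to the identified conditional density. For the last assertion, apply Theorem 3 to the subpopulation and then use I2 in the whole population.

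## 5 Asymptotic normality

Assumptions 1 and 2 are not needed in this section. In particular, $p$ may vanish outside $W$.

**Assumption 3** *i) $\Theta$ is compact and convex, with $\theta_0$ in its interior, and $X$ has compact support $\mathcal X$. The functions $m$ and $\sigma>0$ are twice continuously differentiable near $\Theta\times\mathcal X$.*

*ii) After possibly fixing some discrete coordinates of $X$, there is an open ball $\mathcal O$ in the remaining coordinates on which the law of $X$ dominates a positive multiple of Lebesgue measure. The image of $\mathcal O$ under $(m,\sigma)(\theta_0,\cdot)$ is not contained in a straight line.*

*iii) If $g_{\theta,X}=\gamma\circ g_{\theta_0,X}$ almost surely for a fixed affine map $\gamma$, then $\theta=\theta_0$. No $c\ne0$ makes both $c^\top\nabla_\theta m/\sigma$ and $c^\top\nabla_\theta\sigma/\sigma$ almost surely constant at $\theta_0$.*

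Part *iii)* does not involve censoring. It prevents $\theta$ from duplicating the location and scale of $\varepsilon$, which are left free.

**Assumption 4** *The true triple $(\theta_0,\log p,\log h)$ belongs to $\mathcal K$, and all the intervals $g_{\theta,x}(W)$ contain a common open interval $Z_0$.*

**Assumption 5** *The density $h$ is positive and real analytic on $\mathbb R$. Either $\log h$ is not a polynomial, or $x\mapsto(m,\sigma)(\theta_0,x)$ has rank two at some point of $\mathcal O$.*

Logistic, extreme value and Student errors satisfy the first alternative. Normal errors are covered by the second.

Let $\mathcal N$ be the closure of the smooth functions $\alpha(y)+\beta(g_{\theta_0,x}(y))$ for $\langle\cdot,\cdot\rangle$. Let $\varphi^*$ be the residual of $\ell$ after projection on $\mathcal N$, and let $\Omega=\langle\varphi^*,\varphi^{*\top}\rangle$.

**Proposition 5** *Under Assumptions 3 to 5,*

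*(a) every triple in $\mathcal K$ that gives the true $q$ almost everywhere has $\theta=\theta_0$;*

*(b) $\Omega$ is positive definite.*

**Theorem 6** *Suppose that Assumptions 3 and 4 hold, together with Assumption 5 or, more generally, properties (a) and (b). Then*
$$\hat\theta-\theta_0=\Omega^{-1}\frac1n\sum_{i=1}^n(S\varphi^*)_i+o_P(n^{-1/2}).$$
*Hence $\sqrt n(\hat\theta-\theta_0)\Longrightarrow N(0,\Omega^{-1})$. Moreover $\hat\Omega\to\Omega$ in probability. If $p<1$ on $W$, then $\Omega^{-1}$ is the semiparametric variance bound for the observations $(X_i,D_i,D_iT_i)$ with $h$ and $p$ unknown.*

## 6 Examples

*A heteroscedastic exponential regression.* The second simulation of Delecroix, Lopez and Patilea (2006) has normal errors, $X$ uniform on $[0,1]^2$, and
$$m=\frac{\exp(\theta_1x_1+\theta_2x_2)}{\theta_1+\theta_2},\qquad\sigma=\frac1{1+\theta_3x_1+\theta_4x_2},$$
with $\theta_0=(0.5,0.3,1,1)$ in this parametrization. The map $x\mapsto(m,\sigma)$ has rank two everywhere, so Theorem 3 gives identification for every positive continuous $p$. Assumptions 3 and 5 hold when $\Theta$ is a compact box around $\theta_0$ in $(0,\infty)^4$. Part *iii)* follows because a nonzero rational function is not a combination of nonconstant exponentials with polynomial coefficients. Thus Theorem 6 applies under Assumption 4.

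*A model without completeness.* Let $m=0$, let $\varepsilon$ be standard logistic, and let $\sigma(X)$ be bounded with a continuous law. Theorem 3 applies, although $E[\tanh Y\mid X]=0$, so that completeness fails. Multiplying the conditional density by $w=1+\frac12\tanh$ gives another conditional density, with a positive mean. The mechanisms $p=w/(1+w)$ and $\tilde p=1/(1+w)$ make the two indistinguishable, as in the converse part of Theorem 3. So I2 without (2.1) does not identify the regression function.

*A discrete design.* Let $\sigma=1$, $I=\mathbb R$, and let $m(X)$ be integer valued. The same construction works within (2.1), for any $h$, with any nonconstant positive continuous $w$ of period one such that $\int wh=1$. So Assumption 2 cannot simply be deleted.

## 7 Conclusion

In a location-scale regression satisfying I2 and Assumptions 1 and 2, independence between the response and the censoring time is unnecessary for identification, apart from two explicit families. Under the conditions of section 5 it is also unnecessary for $\sqrt n$ inference.

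Condition I2 remains a substantive restriction, since it forbids a direct effect of the covariates on the chance of being censored. We have not classified discrete designs or derived rates for nonparametric $m$ and $\sigma$. The efficiency statement concerns the windowed data only. The first step of the estimator was chosen for its simple theory, and its numerical behavior has not been studied.

## A Appendix

The letter $K$ denotes a constant that may change from line to line.

**Proof of Lemma 1.** The pairs $(g,\tilde g)$ form a subset of $\mathbb R^4$, which has at most countably many isolated points. At any other point, normalize the differences and extract a subsequence to obtain a tangent pair.

Substituting $z=g_j(y)$ in the integral against a test function shows that $(F_{g_j}-F_g)/t_j\to\xi F_g'+\xi'$ as distributions on $I_g$. By (3.1),
$$\xi F_g'+\xi'=\tilde\xi\tilde F_{\tilde g}'+\tilde\xi'.\tag{A.1}$$
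Using (3.1) again gives both parts of (3.2).

If $\eta=0$, then $\tilde\xi=\xi$ is nonzero and $\tilde\xi A'=0$. The continuous function $A$ would be constant on $I_g$, which is excluded.

A finite endpoint $e$ of $I_g$ has fixed images under $g$ and under $\tilde g$. Along the sequence its velocity is therefore both $-\xi(e)$ and $-\tilde\xi(e)$. So $\eta(e)=0$, and there is at most one such endpoint.

Finally, if $\tilde\xi=0$, then (A.1) makes $\exp F_g$ proportional to $1/|\xi|$ on a half-line, contradicting integrability. The case $\xi=0$ is symmetric. ∎

**Proof of Lemma 2.** Normalize the coefficients of $(\eta_g,\chi_g)$ to lie on the unit sphere. Take a non-isolated point $(g,\eta,\chi)$ of the set of triples and a nonzero limit $(a\zeta,\dot\eta,\dot\chi)$ of difference quotients there. The pair $(\dot\eta,\dot\chi)$ is orthogonal to $(\eta,\chi)$. With $F=F_g$, differentiating (3.3) gives
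$$\eta(\zeta F')'+\dot\eta F'+\dot\eta'=\dot\chi M.$$
Multiply by $\chi$ and use (3.3):
$$\chi\eta(\zeta F')'+(\chi\dot\eta-\dot\chi\eta)F'+(\chi\dot\eta'-\dot\chi\eta')=0\quad\text{on }J\cap I_g.\tag{A.2}$$

If $\zeta\ne0$, this is a first order linear equation for $F'$ with polynomial coefficients. Its leading coefficient $\chi\eta\zeta$ has only real zeros.

If $\zeta=0$, then $\chi\dot\eta-\dot\chi\eta$ is nonzero. Otherwise the last term of (A.2) would vanish too, giving $\dot\eta\eta'=\dot\eta'\eta$. Then $(\dot\eta,\dot\chi)$ would be a multiple of $(\eta,\chi)$, hence zero, which is impossible. So in this case $F'$ is rational outside a finite set. Part *i)* follows in both cases.

For *ii)*, equation (A.2) extends analytically to $\mathbb R$. So does the identity
$$\chi_2(\eta_1F_{g_1}'+\eta_1')=\chi_1(\eta_2F_{g_2}'+\eta_2'),\tag{A.3}$$
for any two maps $g_1,g_2$ of the family.

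Suppose that $\zeta=0$, so that $B'$ is rational. The rational function $(\eta_gF_g'+\eta_g')/\chi_g$ does not depend on $g$. A pole $z_1$ of $B'$ is not real, so it would produce a pole of this function at every $g^{-1}(z_1)$. These points are distinct for distinct $g$. Hence $B'$ has no pole and is a polynomial.

Suppose that $\zeta\ne0$. Equation (A.2) has no singular point in either open half-plane, so $B'$ extends to an entire function. Choose $g_1,g_2$ with slopes $a_1>a_2$, with $\deg\eta_1=\deg\eta_2$ and $\deg\chi_1=\deg\chi_2$. By (A.3),
$$|B'(g_1(y))|\le K|B'(g_2(y))|+K$$
for large complex $y$. Fix $\vartheta\in(a_2/a_1,1)$. The maximum modulus $\mu(r)$ of $B'$ on $|z|\le r$ satisfies $\mu(r)\le K\mu(\vartheta r)+K$ for large $r$. Thus $B'$ has polynomial growth, and Liouville's theorem applies. ∎

**Lemma A.1** *Under the hypotheses of Lemma 1, the pair $(a,\tilde a)$ is not constant on $\mathcal G$. Neither is the pair $(g(y_0),\tilde g(y_0))$, for any $y_0\in\mathbb R$.*

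**Proof.** Otherwise $\xi$, $\tilde\xi$ and $\eta$ are nonzero multiples of $\xi_0=1$ in the first case, and of $\xi_0=y-y_0$ in the second. Since $\eta$ vanishes at a finite endpoint, $I_g$ is $\mathbb R$ or, in the second case, possibly a half-line ending at $y_0$.

Use the coordinate $t=y$ in the first case. In the second, use $t=\log|y-y_0|$ on a side of $y_0$ contained in $I_g$. In this coordinate the densities are translates $\exp\Phi(t+u_g)$ of one integrable function, where $\Phi$ is continuous on $\mathbb R$ and the $u_g$ are distinct.

The logarithmic derivative in $t$ is $\xi_0F_g'+\xi_0'$. By (3.2), it is a nonzero multiple of $dA/dt$. Comparing two maps gives
$$\Phi(t+u)=c\Phi(t)+c'\qquad\text{with }u\ne0,\ c\ne0.$$
Iterating this relation forwards or backwards shows that $\Phi$ is bounded below on a half-line. This contradicts integrability. ∎

**Proof of Theorem 3.** Take two equivalent models as in section 3. By Assumption 2, there are uncountably many admissible maps.

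*Step 1: the case where $A$ is constant on some $I_g$.* The constant is zero, since both sides of (3.1) are logarithms of probability densities. So $\tilde h$ is an affine image of $h$, and after reparametrization $\tilde h=h$.

If $I=\mathbb R$, then $A=0$ everywhere. If $I$ is bounded, any admissible $g_1$ agrees with $\tilde g_1$ at both endpoints of $I_{g_1}$. If $I$ is a half-line, the densities associated with $g_1$ and $\tilde g_1$ agree on the half-line $I_g\cap I_{g_1}$. Their tail probabilities agree there too, so again $g_1=\tilde g_1$. In each case the two laws of $(X,Y)$ coincide.

From now on $A$ is constant on no $I_g$. Lemmas 1 and A.1 then apply to every uncountable set of admissible maps. We discard the countably many maps without a tangent pair, and prove (N) or (G).

*Step 2: $B$ and $\tilde B$ are analytic.* By (3.2) and Lemma 2 *i)*, each has finitely many non-analytic points. By (3.1), $A$ has at most countably many in $\bigcup_gI_g$.

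A continuous function whose derivative is meromorphic near a point is analytic there. So (3.2) shows that, at a given point of $I_g$, the functions $F_g$, $\tilde F_{\tilde g}$ and $A$ are either all analytic or all non-analytic.

If $z_0$ were a non-analytic point of $B$, then $y_0=g^{-1}(z_0)$ and $\tilde g(y_0)$ would take only countably many values as $g$ varies. Both would be constant on an uncountable set of maps, contrary to Lemma A.1. The same argument applies to $\tilde B$. Hence $A$ is analytic on every $I_g$ as well.

*Step 3: $I$ is a half-line.* After a reflection and translations of the errors, $I=\tilde I=(0,\infty)$, $g(y)=a(y-e)$ and $\tilde g(y)=\tilde a(y-e)$. By Lemma 1, $\eta$ is a nonzero multiple of $y-e$. Put
$$Q(z)=zB'(z)+1=(zh)'/h,$$
and define $\tilde Q$ likewise. After division by a constant, (3.2) reads
$$Q\circ g=\tilde\xi A',\qquad\tilde Q\circ\tilde g=\xi A'.$$
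Since $h$ is integrable, $zh(z)$ is not monotone. So $Q$ is nonzero and has a zero $z_1>0$. The same holds for $\tilde Q$.

The analytic functions $Q$, $\tilde Q$ and $A'$ have countably many zeros. If $A'(y_0)=0$ and $y_0\in I_g$, then $g(y_0)$ and $\tilde g(y_0)$ are zeros of $Q$ and $\tilde Q$. By Lemma A.1 this occurs for only countably many $g$, which we discard.

For the remaining maps, $\tilde\xi$ must vanish at $g^{-1}(z_1)$. Thus $A'$ is proportional to $U\circ g$, where $U(z)=Q(z)/(z-z_1)$. Consequently
$$\omega:=A''/A'=(\log|U|\circ g)'\quad\text{on }I_g,$$
and similarly in the second model. Differentiate these identities along pairs tangent to the remaining set. This gives $(\xi\omega)'=(\tilde\xi\omega)'=0$, hence $(\eta\omega)'=0$ and $\omega=c_g/(y-e)$.

By Lemma A.1 the endpoint $e$ takes at least two values, so $\omega=0$. Then $U$ is constant, which means that $h$ is a gamma density. Also $A$ is affine and nonconstant, on every $I_g$ by analytic continuation. Integrating (3.1) gives $E[e^{A(Y)}\mid X]=1$, which is (G).

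*Step 4: $I=\mathbb R$.* By Lemma A.1, one of $a,\tilde a$ takes uncountably many values. We shall prove that both errors are normal, so by symmetry we may assume that $a$ does.

By Lemma 2 *ii)*, $B$ is a polynomial. Then $A'$ is a polynomial by (3.2) and analyticity, and $\tilde B$ is a polynomial by (3.1). The degrees $s,\tilde s$ of $B,\tilde B$ are even and at least two. By affine changes of the errors we may assume that
$$B(z)=-z^s+b z^{s-2}+\cdots,\qquad\tilde B(z)=-z^{\tilde s}+\tilde b z^{\tilde s-2}+\cdots.$$
Write $g(y)=a(y-m)$ and $\tilde g(y)=\tilde a(y-\tilde m)$. The coefficients of $\tilde F_{\tilde g}-F_g=A$ do not depend on $g$.

If $s>\tilde s$, the leading coefficient fixes $a$. If $\tilde s>s$, the first two coefficients fix $\tilde g$. Both are impossible, so $s=\tilde s$.

Suppose that $s\ge4$. The first three coefficients give constants $c_0,c_1,c_2$ with
$$\tilde a^s-a^s=c_0,\qquad\tilde a^s\tilde m-a^sm=c_1,\qquad\binom s2(\tilde a^s\tilde m^2-a^sm^2)-\tilde b\tilde a^{s-2}+ba^{s-2}=c_2.\tag{A.4}$$

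If $c_0\ne0$, translate the $y$ axis to make $c_1=0$. Then $\tilde a^s\tilde m^2-a^sm^2=-c_0a^sm^2/\tilde a^s$, so (A.4) expresses $m^2$ as an algebraic function of $a$. On some interval containing uncountably many of the slopes, $\tilde a$, $m$ and $\tilde m$ are therefore given, for uncountably many of them, by fixed analytic algebraic functions of $a$. At $y=0$, equation (3.1) becomes
$$\frac1s\log(1+c_0a^{-s})=A(0)+B(-am)-\tilde B(-\tilde a\tilde m).$$
By analyticity this holds on the whole interval. But the right side is algebraic in $a$ and the left side is not.

If $c_0=0$, then $\tilde a=a$. Also $c_1\ne0$, since otherwise $\tilde g=g$ and $\eta=0$. By (A.4), $\tilde m-m=c_1a^{-s}$ and $\tilde m+m$ is a polynomial in $a$. The coefficient of $y^{s-3}$ in $\tilde F_{\tilde g}-F_g$ is then a Laurent polynomial in $a$ with lowest term
$$\frac14\binom s3c_1^3a^{-2s}.$$
It cannot take the same value at infinitely many $a$.

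Hence $s=2$. Both errors are normal, $A$ is a nonconstant polynomial of degree at most two, and $E[e^{A(Y)}\mid X]=1$. This is (N).

*Step 5: the converse.* Let $w$ be the exponential in (N) or (G), divided by its constant conditional mean, and let $f_x$ be the conditional density of $Y$. The densities $\tilde f_x=wf_x$ differ from $f_x$. They are normal, or of gamma type with the same shape, so they satisfy (2.1). Put $p=w/(1+w)$ and $\tilde p=1/(1+w)$, so that $pf_x=\tilde p\tilde f_x$.

Given $X=x$, draw $\delta$ with success probability $\int pf_x$. If $\delta=1$, draw $Y=\tilde Y$ with density proportional to $pf_x$ and set $C=Y+1$. If $\delta=0$, draw $Y$ and $\tilde Y$ with densities proportional to $(1-p)f_x$ and $(1-\tilde p)\tilde f_x$, and set $C=(Y\wedge\tilde Y)-1$. Both $(X,Y,C)$ and $(X,\tilde Y,C)$ satisfy the assumptions, and they give the same observations. ∎

In the rest of the appendix, $\|\cdot\|$ is the norm of $L^2(P_X\otimes dy)$ on $\mathcal X\times W$, and $\|\cdot\|_n$ is its version for the empirical law of $X_i$, $i>n_1$. These norms are equivalent to those of $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$, uniformly over $\mathcal K$. We write $g$ for $g_{\theta_0}$.

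**Lemma A.2** *Under Assumption 3, for $\theta$ near $\theta_0$ and all square integrable $\alpha,\beta$,*
$$\inf_{c\in\mathbb R}\|\alpha-c\|\le K\|\alpha+\beta\circ g_\theta\|.$$
*If $\bar\theta\to\theta_0$ in probability, then with probability tending to one the same inequality holds for $\|\cdot\|_n$ and $\theta=\bar\theta$, simultaneously for all $\beta$ and all step functions $\alpha$ used in $\mathcal N_n$.*

**Proof.** Fix $y_0\in W$. By Assumption 3 *ii)*, $x\mapsto g_x(y_0)$ has a nonzero gradient at some $x_0\in\mathcal O$. So does $m+\sigma z_0$, where $z_0=g_{x_0}(y_0)$. Put $U_z=m(\theta,X)+\sigma(\theta,X)z$. By the implicit function theorem there are open intervals $J\ni y_0$ and $J'\ni z_0$ such that the law of $U_z$ dominates a fixed positive multiple of Lebesgue measure on $J$, for all $z\in J'$ and $\theta$ near $\theta_0$. Substituting $z=g_{\theta,X}(y)$ gives
$$K\|\alpha+\beta\circ g_\theta\|^2\ge\int_{J'}\int_{J\cap W}\{\alpha(y)+\beta(z)\}^2dy\,dz\ge|J'|\inf_c\int_{J\cap W}(\alpha-c)^2.$$
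Cover $W$ by finitely many such $J$ and compare the optimal constants on their overlaps. This proves the first claim.

Half-planes form a VC class. So, given the first subsample, the empirical and true probabilities of the events $\{U_z\le y\}$ differ by $O_P(n^{-1/2})$, uniformly in $(z,y)$. The cells have length of order $r_n\gg n^{-1/2}$. With probability tending to one, every cell inside $J$ therefore has empirical mass at least a fixed multiple of its length, for all $z\in J'$. The argument above now applies to step functions, with slightly smaller intervals $J$. ∎

**Proof of Proposition 5.** For $x\in\mathcal O$ and a direction $u$ in $\mathcal O$, let $\xi_{x,u}=\sigma(\theta_0,x)\,\partial_ug_x$, an affine function of $y$. Write $F_x=F_{g_x}$.

*Claim.* Let $M$ be continuous on the interior of $W$. Suppose that on this interval, for all $x\in\mathcal O$ and all $u$,
$$\eta_{x,u}F_x'+\eta_{x,u}'=\chi_{x,u}M,\tag{A.5}$$
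where $\eta_{x,u}$ and $\chi_{x,u}$ are affine in $y$ and linear in $u$, and are not both zero when $\xi_{x,u}\ne0$. Then $M=0$.

Suppose that $M\ne0$. If $\xi_{x,u}\ne0$, then $\eta_{x,u}\ne0$ by (A.5). Also $\chi_{x,u}\ne0$, because otherwise $\eta_{x,u}e^{F_x}$ would be constant on $W$, hence on $\mathbb R$.

The function $\sigma$ has a nonzero derivative along some segment of $\mathcal O$. Lemma 2 *ii)* therefore shows that $B$ is a polynomial. By Assumption 5, the rank is then two at some $x$. At that point $u\mapsto\eta_{x,u}$ is onto the affine functions. Taking $\eta=1$ and $\eta=y$ gives $F_x'=\chi_1M$ and $yF_x'+1=\chi_2M$. So
$$(\chi_2-y\chi_1)F_x'=\chi_1$$
on $W$, hence on $\mathbb R$, and $\chi_1\ne0$. Since $F_x'$ has a zero, $\chi_1$ is not constant. Then $F_x'=-1/y+O(y^{-2})$ at infinity, which contradicts integrability. The claim follows.

*Proof of (a).* Let $(\theta,\tilde V,\tilde B)\in\mathcal K$ give the true $q$, and put $A=V-\tilde V$. By continuity, (3.1) holds on $W$ for every $x\in\mathcal X$. Differentiating in $x$ gives (A.5) with $M=A'$, $\eta=\xi-\tilde\xi$ and $\chi=\tilde\xi$. So $A$ is constant.

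Put $\gamma_x=g_{\theta_0,x}\circ g_{\theta,x}^{-1}$. The probability densities $\gamma_x'\,h\circ\gamma_x$ all equal $\exp(\tilde B-A)$ on $Z_0$. By analyticity they agree on $\mathbb R$. So $\gamma_x$ does not depend on $x$, and $\theta=\theta_0$ by Assumption 3 *iii)*.

*Proof of (b).* Suppose that $c^\top\ell\in\mathcal N$. With $z=g_x(y)$,
$$c^\top\ell=k_x(z)B'(z)+k_x',\qquad k_x(z)=-\frac{c^\top\nabla_\theta m+z\,c^\top\nabla_\theta\sigma}{\sigma}.$$
Take smooth $\alpha_j,\beta_j$ with $\alpha_j+\beta_j\circ g\to c^\top\ell$. By Lemma A.2, after moving constants to $\beta_j$, we may assume that $\alpha_j\to\alpha$ in $L^2(W)$.

The operator $\partial_u-\xi_{x,u}\partial_y$ annihilates $\beta_j\circ g$. Applying it and passing to the limit against test functions gives
$$(\partial_uk_x)(z)B'(z)+\partial_uk_x'=-\xi_{x,u}\,\alpha'.$$
By continuity in $x$, this holds for every $x\in\mathcal O$ as an identity of distributions in $y$. For each $y$ some $\xi_{x,u}(y)$ is nonzero, so $\alpha'$ is continuous. The identity is (A.5) with $M=\alpha'$, $\eta=\sigma\cdot(\partial_uk_x)\circ g_x$ and $\chi=-\xi$. Hence $\alpha$ is constant, and we may take it to be zero.

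It follows that
$$E\int_{Z_0}(\beta_j-k_XB'-k_X')^2\,dz\to0.$$
So $k_XB'+k_X'$ is almost surely a fixed function on $Z_0$. The functions $B'$ and $zB'+1$ are linearly independent there, since no nonzero affine multiple of $h$ is constant. Thus $k_X$ is almost surely constant, and $c=0$ by Assumption 3 *iii)*. ∎

**Proof of Theorem 6.**

*Step 1: the first-step estimator.* The logarithm of the size of the net is $O(r_n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For a candidate $q_1$, the difference between its contrast and that of $q$ is bounded, has mean $\|q_1-q\|^2$, and has variance at most $K\|q_1-q\|^2$. Bernstein's inequality and a union bound give
$$\|\bar q-q\|^2=O_P(r_n^2+r_n^{-1/2}/n_1)=O_P(r_n^2).$$
So $\Delta=\log(q/\bar q)$ satisfies $\|\Delta\|=O_P(r_n)$. Compactness of $\mathcal K$ and (a) imply that $\bar\theta\to\theta_0$ in probability.

Put $\alpha=V-\bar V-c$ and $\beta=B-\bar B+c$, where $c$ is the mean of $V-\bar V$ on $W$. By Taylor's formula,
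$$\Delta=\alpha+\beta\circ g+\bar\ell^\top(\theta_0-\bar\theta)+O(|\bar\theta-\theta_0|^2).\tag{A.6}$$
With $r=\|\Delta\|+|\bar\theta-\theta_0|$, Lemma A.2 gives $\|\alpha\|+\|\beta\circ g\|\le Kr$.

For functions $v$ on $W$ bounded together with their first two weak derivatives, the Gagliardo-Nirenberg inequalities give $\|v\|_\infty+\|v'\|_{L^2}\le K\|v\|_{L^2}^{1/2}$. Apply this to $\alpha$, and to $\beta\circ g_x$ for each $x$. By Jensen's inequality,
$$\|\alpha\|_\infty+\|\alpha'\|+\|\bar\ell-\ell\|\le Kr^{1/2}.\tag{A.7}$$
Projecting (A.6) on the orthogonal complement of $\mathcal N$ and using (b), we get
$$|\bar\theta-\theta_0|\le K\|\Delta\|+o_P(|\bar\theta-\theta_0|).$$
Thus $r=O_P(r_n)$. By Markov's inequality, given the first subsample, the same rates hold for $\|\cdot\|_n$.

*Step 2: $\|\hat\varphi-\varphi^*\|_n\to0$ in probability.* We argue componentwise. Let $\Pi_n$ be the projection on $\mathcal N_n$ and let $\nu=\ell-\varphi^*\in\mathcal N$. Then
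$$\hat\varphi-\varphi^*=(1-\Pi_n)(\bar\ell-\ell)+(1-\Pi_n)\nu-\Pi_n\varphi^*.$$
The first term vanishes by (A.7). For the second, approximate $\nu$ by a fixed smooth additive function, which lies within $O_P(r_n)$ of $\mathcal N_n$.

For the third, put $k=q\,(\varphi^*+\pi^{-1}\int_W\varphi^*q)$, extended by zero outside $W$, so that $\langle\varphi^*,\psi\rangle=E\int k\psi$. Replacing $q,\pi$ by $\bar q,\bar\pi$ changes $k$ by $o_P(1)$ in $\|\cdot\|_n$, by dominated convergence. In view of Lemma A.2, it suffices to prove that
$$\sup_{\|b\circ\bar g\|_n\le1}\Big|\frac1N\sum_{i>n_1}\int k(X_i,y)\,b(\bar g_{X_i}(y))\,dy\Big|=o_P(1),\tag{A.8}$$
and the same with $\bar g$ replaced by the identity.

Since $\varphi^*\perp\mathcal N$, the $L^1(\mathbb R)$-valued variables $k(X,\cdot)$ and $\sigma(\theta_0,X)\,k(X,g_X^{-1}(\cdot))$ have mean zero. The law of large numbers in $L^1$ and the $L^1$-continuity of affine changes of variable give
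$$\Big\|\frac1N\sum_{i>n_1}\sigma(\bar\theta,X_i)\,k(X_i,\bar g_{X_i}^{-1}(\cdot))\Big\|_{L^1}=o_P(1).$$
So, for fixed $L$, the contribution of $b\mathbf 1_{\{|b|\le L\}}$ to (A.8) is $o_P(1)$.

The set where $|b\circ\bar g|>L$ has measure at most $L^{-2}$. By the Cauchy-Schwarz inequality, its contribution is at most
$$\|k\mathbf 1_{\{|k|>\sqrt L\}}\|_n+L^{-1/2}.$$
Letting $n$ and then $L$ tend to infinity proves (A.8). The same argument works for the identity. In particular, $\hat\Omega\to\Omega$ in probability.

*Step 3: the bias.* Let $E_*$ denote expectation given the first subsample and all the covariates. Since $\pi=\bar\pi-\int_W(q-\bar q)$, we have exactly
$$\frac1N\sum_{i>n_1}E_*(\bar S\hat\varphi)_i=\langle\hat\varphi,e^\Delta-1\rangle_n.$$
Also $\Delta=\alpha+\beta\circ\bar g+\ell^\top(\theta_0-\bar\theta)+O_P(r_n^2)$, uniformly. Therefore
$$e^\Delta-1=(e^\alpha-1)+(e^{\beta\circ\bar g}-1)+\bar\ell^\top(\theta_0-\bar\theta)+R_n.$$
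The remainder consists of $(e^\alpha-1)(e^{\beta\circ\bar g}-1)$, of $(\ell-\bar\ell)^\top(\theta_0-\bar\theta)$, and of terms with norm $O_P(r_n^2)$. By (A.7), $\|R_n\|_n=O_P(r_n^{3/2})$.

The term $e^{\beta\circ\bar g}-1$ belongs to $\mathcal N_n$. By Poincaré's inequality on each cell, $e^\alpha-1$ is within $Kr_n\|\alpha'\|=O_P(r_n^{3/2})$ of $\mathcal N_n$. Since $\hat\varphi\perp\mathcal N_n$ and $r_n^{3/2}=o(n^{-1/2})$,
$$\langle\hat\varphi,e^\Delta-1\rangle_n=\hat\Omega(\theta_0-\bar\theta)+o_P(n^{-1/2}).$$

*Step 4: the stochastic term.* Under $E_*$ the variables $(\bar S\hat\varphi-S\varphi^*)_i$ are independent, and $E_*(S\varphi^*)_i=0$. Their average conditional second moment is $o_P(1)$, by Step 2 and dominated convergence. Hence
$$\frac1N\sum_{i>n_1}\{(\bar S\hat\varphi)_i-E_*(\bar S\hat\varphi)_i\}=\frac1N\sum_{i>n_1}(S\varphi^*)_i+o_P(n^{-1/2}).$$
Insert Steps 3 and 4 in (2.3) and use $N/n\to1$. This gives the representation, and asymptotic normality follows from $\operatorname{Var}(S\varphi^*)=\Omega$.

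*Step 5: efficiency.* For smooth $\alpha$ and smooth compactly supported $\beta$, replace $h$ by $he^{t\beta}/c_t$, where $c_t=\int he^{t\beta}$. On $W$, replace $p$ by $c_t\,pe^{t\alpha}$. If $p<1$ on $W$, this is a valid submodel for small $|t|$, with score $S(\alpha+\beta\circ g)$.

The operator $S$ is an isometry for $\langle\cdot,\cdot\rangle$, and its range is orthogonal to the scores for the law of $X$. The score for $\theta$ is $S\ell$. So $S\varphi^*$ is the efficient score, and the last assertion follows from the convolution theorem (van der Vaart, 1998, sections 25.3 and 25.4). ∎
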